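# A SHORT PROOF OF A CONVEXITY CRITERION IN BOUNDARY CONTROL OF STEADY BUOYANCY-DRIVEN FLOW

Claude

*Autonomous unpublished manuscript*

**Abstract** Roubíček's criterion for strict convexity of a tracking cost in the boundary control of a steady, heat-conducting, incompressible flow is given a shorter proof. As in the original, the body force has a potential; viscosity, conductivity and boundary heat transfer are large; the dissipative and adiabatic coefficients are small; and the adjoint state is assumed to obey explicit $W^{1,\infty}$-bounds. Dissipation is excluded when the velocity is tracked only in $L^2$. The proof uses no regularity theory for the adjoint system or the heat equation, no Schauder theorem, and no derivative of the control-to-state map.

**Keywords:** Boussinesq system, boundary control, increment formula, strict convexity.

## 1. Introduction

Global optimality in the control of steady flows was studied through increment formulas in [11] for the Navier-Stokes system, in [5] for the Oberbeck-Boussinesq system, and in [13] for a model with dissipative and adiabatic heating. For uniqueness or stability of optimal controls in related problems see [1,2,3], and for time-dependent Robin control see [9].

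We reprove the main result of Roubíček [13; Proposition 10 and Corollary 11], with the same bounds on the adjoint state, as Proposition 5 and Corollary 6 below. Three parts of the original argument are simplified or removed.

- In [13] the state is obtained from Schauder's theorem, $W^{2,2}$-regularity of the nonlinear Navier-Stokes system, and a separate uniqueness estimate. We use one contraction in a space where $\nabla u\in L^3$. All four nonlinear terms then lie in $L^{3/2}$, and the linear Stokes estimate returns $\nabla u\in L^3$.
- The bootstrap for the adjoint system is not needed, because the hypothesis already bounds every norm of the adjoint state that is used. The smoothness of the heat-transfer coefficient and the extra regularity of the targets can therefore be dropped.
- Convexity follows from a supporting inequality, so the reduced cost need not be differentiated.

No result of [13] is used. Beyond basic functional analysis and Sobolev space theory, we quote only the linear estimate (6).

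## 2. The state system

Let $\Omega\subset\mathbb R^d$, $d\le3$, be a bounded smooth domain with boundary $\Gamma$. The velocity $u$, pressure $p$ and temperature $\theta$ respond to the control $h$ through

$$
\begin{aligned}
(u\cdot\nabla)u-\nu\Delta u+\nabla p&=g(1-\alpha_0\theta),\qquad \operatorname{div}u=0&&\text{in }\Omega,\\
u\cdot\nabla\theta-\kappa\Delta\theta&=\alpha_1|\nabla u|^2+\alpha_2\theta\,g\cdot u&&\text{in }\Omega,\\
u=0,\qquad \kappa\,\partial_n\theta+b\theta&=h&&\text{on }\Gamma.
\end{aligned}\tag{1}
$$

Throughout, $\nu,\kappa>0$, $\alpha_0\in\mathbb R$, $\alpha_1,\alpha_2\ge0$, and

$$g=\nabla\varphi\in L^\infty(\Omega;\mathbb R^d),\qquad b\in L^\infty(\Gamma),\quad b\ge b_{\min}>0.\tag{2}$$

We write $(\cdot,\cdot)$ and $(\cdot,\cdot)_\Gamma$ for the $L^2$-products on $\Omega$ and $\Gamma$, and $\|\cdot\|_q$, $\|\cdot\|_{1,2}$, $\|\cdot\|_\Gamma$ for the norms of $L^q(\Omega)$, $W^{1,2}(\Omega)$, $L^2(\Gamma)$. The letters $z,y,\lambda$ always denote the pairs $(u,\theta)$, $(v,\eta)$, $(w,\vartheta)$. Put $V=\{v\in W_0^{1,2}(\Omega;\mathbb R^d);\ \operatorname{div}v=0\}$ and

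$$
\begin{aligned}
Z&=V\times W^{1,2}(\Omega),&\|z\|^2&=\|\nabla u\|_2^2+\|\theta\|_{1,2}^2,\\
X&=\{z\in Z;\ \nabla u\in L^3\},&\|z\|_X&=\|z\|+\|\nabla u\|_3 .
\end{aligned}
$$

Green's formula gives

$$(v\cdot\nabla\eta,\vartheta)=-(v\cdot\nabla\vartheta,\eta)\qquad\text{for }v\in V,\ \ \eta,\vartheta\in W^{1,2}(\Omega).\tag{3}$$

Collect the linear terms of (1) in the form

$$a(z,\lambda)=\nu(\nabla u,\nabla w)+\kappa(\nabla\theta,\nabla\vartheta)+(b\theta,\vartheta)_\Gamma+\alpha_0(\theta g,w),$$

and the quadratic ones in the symmetric bilinear map $B$ determined by

$$B(z,z)=\big(-(u\cdot\nabla)u,\ \ \alpha_1|\nabla u|^2+\alpha_2\theta\,g\cdot u-u\cdot\nabla\theta\big).$$

Pointwise, $|B(z,y)|\le C(|z||\nabla y|+|y||\nabla z|+|z||y|+|\nabla u||\nabla v|)$. Hölder's inequality and $W^{1,2}\subset L^6$ therefore yield

$$\|B(z,y)\|_{3/2}\le C\|z\|_X\|y\|_X,\qquad \|B(z,y)\|_{6/5}\le C\|z\|_X\|y\|.\tag{4}$$

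Since $(g,w)=0$ for $w\in V$, a *weak solution* of (1) is a pair $z\in Z$ such that

$$a(z,\lambda)=(B(z,z),\lambda)+(h,\vartheta)_\Gamma\qquad\forall\lambda\in Z.\tag{5}$$

We recall the classical theorem on the Stokes problem, see [6] and [8; Theorem IV.6.1]. For $f\in L^q$, $1<q<\infty$, the problem $-\Delta u+\nabla p=f$, $\operatorname{div}u=0$, $u|_\Gamma=0$ has a solution $(u,p)\in W^{2,q}\times W^{1,q}$ with $\|u\|_{W^{2,q}}\le C(\Omega,q)\|f\|_q$. Take $q=3/2$. As $W^{2,3/2}\subset W^{1,3}$ and weak solutions in $V$ are unique, for $u\in V$ and $f\in L^{3/2}$ we get

$$\nu(\nabla u,\nabla w)=(f,w)\quad\forall w\in V\qquad\Longrightarrow\qquad\nu\|\nabla u\|_3\le C\|f\|_{3/2}.\tag{6}$$

(For $d=1$ this is trivial, as $V=\{0\}$.) The part of (5) with $\vartheta=0$ has this form, with $f=-(u\cdot\nabla)u-\alpha_0\theta g\in L^{3/2}$. Hence *every weak solution belongs to $X$*, and all integrals in (5) converge.

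For given $h_{\min}<h_{\max}$, the admissible controls are

$$\mathfrak H_{\rm ad}=\{h\in L^\infty(\Gamma);\ h_{\min}\le h\le h_{\max}\text{ a.e.}\}.$$

They satisfy $\|h\|_\Gamma\le H:=\max(|h_{\min}|,|h_{\max}|)\,|\Gamma|^{1/2}$. Let $N_2$, $N_\Gamma$, $c_P$ be the best constants in

$$\|v\|_2\le N_2\|\nabla v\|_2,\qquad\|\theta\|_\Gamma\le N_\Gamma\|\theta\|_{1,2},\qquad c_P\|\theta\|_{1,2}^2\le\kappa\|\nabla\theta\|_2^2+b_{\min}\|\theta\|_\Gamma^2,$$

where $v\in W_0^{1,2}$ and $\theta\in W^{1,2}$. Following [13], we select the solutions with $\|\theta\|_2\le\varrho$ and assume

$$c_P\varrho>N_\Gamma H,\qquad \alpha_1,\alpha_2\text{ are sufficiently small},\tag{7a}$$

$$\nu,\ \kappa,\ b_{\min}\text{ are sufficiently large}.\tag{7b}$$

To make this precise, fix an upper bound $R\ge1$ for $\varrho$, $H$, $|\alpha_0|$, $\alpha_1$, $\alpha_2$, $\|g\|_\infty$. All constants $C$, $C_0$, $m_0$ depend only on $\Omega$ and $R$. Smallness in (7a) means $C_0(\alpha_1+\alpha_2)\le c_P\varrho-N_\Gamma H$, with $C_0$ from (9) below. Since $c_P\ge c(\Omega)\min(\kappa,b_{\min})$, (7b) ensures

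$$m:=\min(\nu,c_P)\ge m_0$$

for a suitably large $m_0\ge1$, and this is all we use of it.

**Proposition 1** *Assume (2) and (7). For every $h\in\mathfrak H_{\rm ad}$ there is exactly one weak solution $z(h)$ with $\|\theta\|_2\le\varrho$. For $h,\tilde h\in\mathfrak H_{\rm ad}$,*

$$\|z(h)\|_X\le1,\qquad\|z(\tilde h)-z(h)\|_X\le\frac Cm\|\tilde h-h\|_\Gamma.\tag{8}$$

*Proof.* We have $a(z,z)\ge(m-C)\|z\|^2\ge\frac m2\|z\|^2$. For $f\in L^{3/2}(\Omega;\mathbb R^{d+1})$ and $h\in L^2(\Gamma)$, the Lax-Milgram lemma gives a unique $z=S(f,h)\in Z$ with $a(z,\lambda)=(f,\lambda)+(h,\vartheta)_\Gamma$ for all $\lambda\in Z$. Estimating $\|z\|$ by coercivity and then $\|\nabla u\|_3$ by (6), we obtain

$$\|S(f,h)\|_X\le\frac Cm\big(\|f\|_{3/2}+\|h\|_\Gamma\big).$$

Weak solutions are exactly the fixed points of $T_hz=S(B(z,z),h)$ in $X$. For $z,\tilde z$ in the closed unit ball of $X$, (4) and the identity $B(\tilde z,\tilde z)-B(z,z)=B(\tilde z+z,\tilde z-z)$ give

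$$\|T_hz\|_X\le\frac Cm,\qquad\|T_{\tilde h}\tilde z-T_hz\|_X\le\frac Cm\big(\|\tilde z-z\|_X+\|\tilde h-h\|_\Gamma\big).$$

If $m\ge2C$, then $T_h$ is a contraction of this ball, and its unique fixed point $z(h)$ there satisfies (8).

It remains to match the ball with the condition $\|\theta\|_2\le\varrho$. Let $z$ be any weak solution with $\|\theta\|_2\le R$. By (3), the convective terms vanish when (5) is tested with $(u,0)$ or $(0,\theta)$. The first test gives $\|\nabla u\|_2\le C/m$, whence $\|\nabla u\|_3\le C/m$ by (6). The second gives

$$c_P\|\theta\|_{1,2}\le N_\Gamma H+C\big(\alpha_1\|\nabla u\|_3^2+\alpha_2\|\theta\|_2\|u\|_6\big)\le N_\Gamma H+C_0(\alpha_1+\alpha_2).\tag{9}$$

Thus $\|z\|_X\le C/m\le1$, so $z=z(h)$. Conversely, $z(h)$ has $\|\theta\|_2\le1\le R$. It therefore satisfies (9), and (7a) gives $\|\theta\|_2\le\varrho$. ∎

**Remark 2** (*The assumptions.*) Conditions (2) and (7) are those of [13; Proposition 1], without its condition (5a). The lower bound for $\varrho$ there carries an additional constant of embedding into $L^2$. It is applied to $\theta\in W^{1,2}(\Omega)$, for which that constant is $1$. In any case, for fixed $\varrho>0$, $\alpha_1$ and $\alpha_2$, (7a) holds once $\kappa$ and $b_{\min}$ are large enough.

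## 3. The control problem

Fix $\xi\in\{0,1\}$ and a target $z_d=(u_d,\theta_d)\in W^{\xi,2}(\Omega;\mathbb R^d)\times L^2(\Omega)$. Put

$$\langle z,y\rangle_\xi=\xi(\nabla u,\nabla v)+(1-\xi)(u,v)+(\theta,\eta),\qquad|z|_\xi^2=\langle z,z\rangle_\xi .$$

By Proposition 1, the tracking problem of [13] can be written as

$$(\mathfrak P)\qquad\text{minimize}\quad\Phi(h)=\tfrac12|z(h)-z_d|_\xi^2+\|h\|_\Gamma^2\quad\text{over }h\in\mathfrak H_{\rm ad}.$$

The weight $1-\xi$ is misprinted as $\xi-1$ in the cost in [13]. Our sign is the one used there in the adjoint system and in the increment formula.

## 4. The optimality system

The Lagrange function of $(\mathfrak P)$ is

$$\tfrac12|z-z_d|_\xi^2+\|h\|_\Gamma^2-a(z,\lambda)+(B(z,z),\lambda)+(h,\vartheta)_\Gamma .$$

Its stationarity in $z$ is the *adjoint system* for $\lambda=(w,\vartheta)\in Z$, cf. [13; (18a,b)]:

$$a(y,\lambda)-2(B(z,y),\lambda)=\langle z-z_d,y\rangle_\xi\qquad\forall y\in Z.\tag{10}$$

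The corresponding condition in $h$ is

$$(\vartheta+2h,\tilde h-h)_\Gamma\ge0\qquad\forall\tilde h\in\mathfrak H_{\rm ad}.\tag{11}$$

It says that $h$ is the $L^2(\Gamma)$-projection of $-\vartheta/2$ onto $\mathfrak H_{\rm ad}$, that is, $h=\min(h_{\max},\max(h_{\min},-\vartheta/2))$ a.e. on $\Gamma$.

**Proposition 3** (Adjoint state.) *Assume (2) and (7). For $h\in\mathfrak H_{\rm ad}$ and $z=z(h)$, system (10) has exactly one solution $\lambda(h)\in Z$, and $\|\lambda(h)\|\le Cm^{-1}(1+|z_d|_\xi)$.*

*Proof.* By (4) and (8), $|(B(z,y),\lambda)|\le C\|y\|\|\lambda\|$. The left-hand side of (10) is thus a bounded bilinear form on $Z$ with coercivity constant $m/2-2C\ge m/4$. The right-hand side is at most $C(1+|z_d|_\xi)\|y\|$ in absolute value. Apply the Lax-Milgram lemma. ∎

## 5. The increment formula and convexity

**Lemma 4** (Increment formula.) *Assume (2) and (7). Let $h,\tilde h\in\mathfrak H_{\rm ad}$, $y=z(\tilde h)-z(h)$ and $\lambda=\lambda(h)$. Then*

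$$\Phi(\tilde h)-\Phi(h)=(\vartheta+2h,\tilde h-h)_\Gamma+\|\tilde h-h\|_\Gamma^2+\tfrac12|y|_\xi^2+(B(y,y),\lambda).\tag{12}$$

*Proof.* Write $z=z(h)$. Subtracting the identities (5) for $z+y$ and $z$ gives

$$a(y,\lambda)-2(B(z,y),\lambda)=(B(y,y),\lambda)+(\vartheta,\tilde h-h)_\Gamma .$$

By (10), the left-hand side equals $\langle z-z_d,y\rangle_\xi$. Substitute this into the expansion of the two squares in $\Phi$,

$$\Phi(\tilde h)-\Phi(h)=\langle z-z_d,y\rangle_\xi+\tfrac12|y|_\xi^2+(2h,\tilde h-h)_\Gamma+\|\tilde h-h\|_\Gamma^2 .\qquad∎$$

**Proposition 5** (Main result: strict convexity.) *Assume (2) and (7), and let $\xi=1$ or $\alpha_1=0$. Suppose that for every $h\in\mathfrak H_{\rm ad}$ the adjoint state $\lambda(h)=(w,\vartheta)$ satisfies*

$$A:=\tfrac12\|\nabla\vartheta\|_\infty+\tfrac12\alpha_2\|g\|_\infty\|\vartheta\|_\infty\le\tfrac12,\tag{13a}$$

$$\tfrac12\ge\begin{cases}\|\nabla w\|_\infty+A&\text{if }\xi=0,\\ N_2^2\big(\|\nabla w\|_\infty+A\big)+\alpha_1\|\vartheta\|_\infty&\text{if }\xi=1.\end{cases}\tag{13b}$$

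*Then $\Phi$ is strictly convex on $\mathfrak H_{\rm ad}$. More precisely, for $h_0,h_1\in\mathfrak H_{\rm ad}$ and $0\le t\le1$,*

$$\Phi\big((1-t)h_0+th_1\big)\le(1-t)\Phi(h_0)+t\,\Phi(h_1)-t(1-t)\|h_1-h_0\|_\Gamma^2.\tag{14}$$

*Proof.* Let $y=(v,\eta)\in X$. Using (3), then $2\|v\|_2\|\eta\|_2\le\|v\|_2^2+\|\eta\|_2^2$, and finally (13), we find

$$
\begin{aligned}
(B(y,y),\lambda)&=((v\cdot\nabla)w,v)+(\eta v,\nabla\vartheta+\alpha_2\vartheta g)+\alpha_1(|\nabla v|^2,\vartheta)\\
&\ge-\big(\|\nabla w\|_\infty+A\big)\|v\|_2^2-A\|\eta\|_2^2-\alpha_1\|\vartheta\|_\infty\|\nabla v\|_2^2\\
&\ge-\tfrac12|y|_\xi^2 .
\end{aligned}
$$

Hence (12) gives

$$\Phi(\tilde h)\ge\Phi(h)+(\vartheta+2h,\tilde h-h)_\Gamma+\|\tilde h-h\|_\Gamma^2\qquad\forall h,\tilde h\in\mathfrak H_{\rm ad}.\tag{15}$$

Take $h=(1-t)h_0+th_1$, and add the inequalities for $\tilde h=h_0$ and $\tilde h=h_1$ with weights $1-t$ and $t$. The linear terms cancel, leaving (14). ∎

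**Corollary 6** (Global optimality.) *Under the assumptions of Proposition 5, $(\mathfrak P)$ has exactly one solution. A control $h\in\mathfrak H_{\rm ad}$ is this solution if and only if (11) holds with $(w,\vartheta)=\lambda(h)$.*

*Proof.* By (15), $\Phi$ is a supremum of continuous affine functions on the weakly compact set $\mathfrak H_{\rm ad}\subset L^2(\Gamma)$. So it is weakly lower semicontinuous and attains its minimum, at only one point by (14). If (11) holds, then $h$ is optimal by (15).

Conversely, let $h$ be optimal, and apply (12) to $h$ and $h+t(\tilde h-h)$. By (4) and (8), the last three terms are $O(t^2)$. Dividing by $t$ and letting $t\downarrow0$ gives (11). ∎

**Remark 7** (*A condition on the data alone.*) The bootstrap in [13] shows in addition that the norms in (13) are finite for regular data. That fact is not part of the criterion and is not reproved here. Nor is it needed to obtain convexity from the data. Under (2) and (7), the estimates (4), (8) and Proposition 3 bound the last term of (12) by

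$$|(B(y,y),\lambda)|\le C\|y\|_X^2\|\lambda\|\le C_1m^{-3}(1+|z_d|_\xi)\,\|\tilde h-h\|_\Gamma^2,\qquad C_1=C_1(\Omega,R).$$

If $m^3\ge2C_1(1+|z_d|_\xi)$, then (15) holds with a factor $\frac12$ on its last term. Strict convexity and the conclusions of Corollary 6 follow as before, without (13), and also when $\xi=0$ and $\alpha_1>0$. This threshold depends on the target, whereas $m_0$ does not.

**Remark 8** (*Origin of the ideas.*) As recorded in [13], the increment technique goes back to Gabasov and Kirillova [7] and was applied to flows in [5,11]. Formula (12) is [13; (30)] with the coefficient of $\|\tilde h-h\|_\Gamma^2$ corrected from $\frac12$ to $1$. The bounds (13) and the estimate opening the proof of Proposition 5 are Roubíček's [13; (31), (37)].

The derivation of Lemma 4 by testing follows Ahmad Ali, Deckelnick and Hinze [1], who treat semilinear equations. Sufficiency through convexity of a Lagrange function is classical, cf. [12]. Using the control cost to absorb a remainder, as in Remark 7, is also a known device, cf. [1,3]. Beneš [4] treats dissipative heating by $L^q$-estimates for the Stokes problem, with a contraction for the velocity and the Leray-Schauder theorem for the temperature.

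A contraction for the decoupled temperature map is suggested in [13; Remark 2], with the warning that it needs larger coefficients. Neither paper computes the threshold in (7b), and we do not compare the two. The criterion does not depend on that comparison: the proofs of Lemma 4 and Proposition 5 use (7) only to define $z(h)$ and $\lambda(h)$, so they hold unchanged for all coefficients for which these are well defined.
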